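\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\risk}{\mathfrak{R}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gn}[1]{\|#1\|_\gamma}

\title{\bf Root-$T$ Estimation and a Minimax Phase Transition for Joint Autoregressive Quantile-Expected Shortfall Models with Heavy-Tailed I.I.D.\ Innovations}
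\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected shortfall is a tail mean. When only $p<2$ moments are bounded, a tail mean can ordinarily be estimated from $T$ observations at the rate $T^{-(1-1/p)}$ and no faster. We ask whether this barrier applies to the joint autoregressive quantile-expected shortfall model of Cai, Tan and He (2026). We consider stable linear recursions, returns with bounded first moments, and i.i.d.\ innovations with a positive bounded density. When the two recursions are irreducible, have the fitted order and share no root, we attain the rate $T^{-1/2}$ with a first moment alone. For nondegenerate recursions of order one and $p\in[1,2]$, we prove matching upper and lower bounds. If the two autoregressive coefficients differ by at least $\delta_0\le1/4$, the minimax rate is $\min\{T^{-(1-1/p)},\delta_0^{-2}T^{-1/2}\}$. With no restriction on the difference, the autoregressive coefficient of the expected shortfall has minimax rate $T^{-(3p-2)/(4p)}$. We further show that the barrier returns if the innovation law may depend on the past, and can return if recursions of order two share a root.
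\end{abstract}

\section{Introduction}

The expected shortfall is the standard regulatory measure of market risk. Let $Y_t$ be a financial return and let $\Hc_t$ be the information available before time $t$. For $\tau\in(0,1)$, the conditional quantile and the conditional expected shortfall (ES) are
\[
q_t=Q_\tau(Y_t\mid\Hc_t),\qquad e_t=\frac1\tau\int_0^\tau Q_u(Y_t\mid\Hc_t)\,du .
\]
\citet{EM2004} introduced autoregressive models for $q_t$. Building on the joint loss functions of \citet{FZ2016}, \citet{PZC2019}, \citet{T2019} and \citet{GLM2024} developed dynamic models for the pair $(q_t,e_t)$.

Recently, \citet{CTH2026} gave $q_t$ and $e_t$ separate autoregressions, each with its own coefficients, and estimated them by a weighted version of the two-step method of \citet{B2020}. They proved $\sqrt T$-asymptotic normality under sixth-moment conditions. They also proved efficiency among joint $M$-estimators when
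\begin{equation}\label{ls}
Y_t=q_t+(q_t-e_t)\zeta_t
\end{equation}
with independent and identically distributed (i.i.d.) innovations $\zeta_t$. They left heavy-tailed data for future research.

The existing literature suggests that little can be done for such data. With infinite variance, the sample ES converges at a rate set by the tail index \citep{LX2013}. Under a bound on the $p$-th moment, $1<p<2$, the optimal exponent is $1-1/p$, both for a mean \citep{DLLO2016} and for ES-based learning with independent or mixing data \citep{MMAR2026}. Under a first moment alone, uniform inference on a mean is impossible \citep{BS1956}. The robust ES estimators of \citet{HTZ2023} and \citet{BE2024} reach the rate $T^{-1/2}$ when the tail variance is finite. The efficiency gains of \citet{DFZ2020} over $M$-estimation also concern that case.

In this manuscript, we address three questions about the model of \citet{CTH2026}: (i) can the rate $T^{-1/2}$ survive an infinite variance; (ii) what is the best possible rate; and (iii) which features of the model does the answer depend on?

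Our starting point is that, with i.i.d.\ innovations, every conditional quantile of $Y_t$ lies on the line $\{q_t-x(q_t-e_t):x\in\RR\}$. Exceedance counts locate this line without any moment condition. It remains to find the point $x=1$ on it, and this seems to need a tail mean. However, a combination of two geometric filters with different decay rates is not a geometric filter. In order one, therefore, if the two autoregressive coefficients differ by $\delta\ne0$, then only $x=0$ and $x=1$ obey an autoregression of that order. The dynamics alone single out the ES. The line crosses the model at an angle that can be as small as $\delta^2$, and this angle governs the attainable accuracy.

We make three contributions. All concern stable linear recursions with $q_t-e_t$ bounded away from zero, returns with bounded first moments, and positive bounded innovation densities; Section~\ref{sec:model} gives the precise classes. First, for i.i.d.\ innovations and irreducible recursions of the fitted order with no common root, we construct an estimator with rate $T^{-1/2}$ under a first moment. Second, for i.i.d.\ innovations and nondegenerate recursions of order one, we show that the same estimator is minimax rate optimal for every $p\in[1,2]$, without knowing $p$ or $\delta$. The minimax rate changes at the gap $\delta\asymp T^{-(2-p)/(4p)}$. This critical gap is the hardest case for the autoregressive coefficient of the ES, whose minimax rate is $T^{-(3p-2)/(4p)}$. Third, we show that the gain disappears when the law of $\zeta_t$ may depend on the past, and can disappear in order two when a root is shared.

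Several ideas that we use are known. Writing the ES as a quantile at another level is the subject of \citet{LW2023}. In pure scale models, which have $\delta=0$, the dynamics are known to be easier to estimate than the overall scale \citep{DK1997,PY2003}; see \citet{DKW1997} for the semiparametric theory of location-scale series. Estimation from independence restrictions goes back to \citet{M1983}, and \citet{AC2012} study parameters that lose identification on a subset of the parameter space. Our statistic is a dynamic quantile statistic \citep{EM2004}, self-weighted as in \citet{L2005} and inverted as in \citet{CHJ2009}. Our lower bounds use the rare contamination of \citet{BS1956} and \citet{DLLO2016}. To our knowledge, the identification of the ES through unequal persistence and the resulting rates are new.

Section~\ref{sec:model} describes the model, Section~\ref{sec:method} the estimator, and Section~\ref{sec:theory} the upper and lower bounds. Section~\ref{sec:disc} is a discussion. All proofs are in the supplementary material that follows it.

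\section{A Joint Autoregressive Quantile-ES Model}\label{sec:model}

Fix $\tau\in(0,1)$ and orders $l,r\ge1$. We observe $Y_1,\ldots,Y_T$ and set $Y_t=0$ for $t\le0$. Let $\Hc_t=\sigma(Y_1,\ldots,Y_{t-1})$, and write $\EE_t$ and $\PP_t$ for conditioning on $\Hc_t$. Let $y^\pm=\max(\pm y,0)$ and $X_t=(Y_t^+,Y_t^-)^\top$. For a parameter $\theta$ with $\theta_0,\ldots,\theta_l\in\RR$ and $\theta_{l+1},\ldots,\theta_{l+r}\in\RR^2$, consider
\begin{equation}\label{rec}
m_t(\theta)=\theta_0+\sum_{i=1}^l\theta_i m_{t-i}(\theta)+\sum_{i=1}^r\theta_{l+i}^\top X_{t-i}.
\end{equation}
Put $A_\theta(z)=1-\sum_{i=1}^l\theta_iz^i$ and $B_\theta(z)=-\sum_{i=1}^r\theta_{l+i}z^i$. The recursion starts from $m_t(\theta)=\theta_0/A_\theta(1)$ for $t\le0$. Its solution is $m_t(\theta)=-L_t\{\psi(\theta)\}$, where
\begin{equation}\label{filter}
L_t(\phi)=\phi_0+\sum_{j\ge1}\phi_j^\top X_{t-j},\qquad
\psi_0(\theta)=-\frac{\theta_0}{A_\theta(1)},\qquad
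\sum_{j\ge1}\psi_j(\theta)z^j=\frac{B_\theta(z)}{A_\theta(z)}.
\end{equation}
We write $\phi_{j+}$ and $\phi_{j-}$ for the two entries of $\phi_j$.

The data follow \eqref{ls} with $q_t=m_t(\beta^*)$ and $e_t=m_t(\theta^*)$. Let
\[
\psi^q=\psi(\beta^*),\qquad\psi^e=\psi(\theta^*),\qquad\psi^s=\psi^e-\psi^q,\qquad s_t=q_t-e_t=L_t(\psi^s).
\]
For $K\ge2$, let $\Bc_K$ be the set of $\theta$ such that $\|\theta\|_2\le K$ and $A_\theta$ has no zero in $|z|<K/(K-1)$. The parameter space is
\[
\Theta_K=\bigl\{(\beta,\theta)\in\Bc_K^2:\ \psi_0(\theta)-\psi_0(\beta)\ge1/K,\ \ \psi_j(\theta)\ge\psi_j(\beta)\text{ entrywise for all }j\ge1\bigr\}.
\]
Thus both recursions are stable, and $s_t\ge1/K$ for every history.

For $p\in[1,2]$, let $\Gc_p(K)$ be the class of models with $(\beta^*,\theta^*)\in\Theta_K$ that satisfy the following conditions.
\begin{enumerate}
\item[(a)] Given $\Hc_t$, the innovation $\zeta_t$ has $\tau$-quantile $0$ and ES $-1$; that is, $\PP_t(\zeta_t\le0)=\tau$ and $\EE_t\zeta_t^-=\tau$.
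\item[(b)] Its conditional density satisfies $K^{-1}\exp(-Kz^2)\le f_t(z)\le K$ for all $z$.
\item[(c)] $\EE_t|\zeta_t|^p\le K$ and $\EE|Y_t|\le K$ for all $t$.
\end{enumerate}
Let $\Pc_p(K)\subset\Gc_p(K)$ be the i.i.d.\ class, in which $f_t=f$ is a fixed unknown density with distribution function $F$. Neither smoothness of $f$ nor a model for its tail is assumed.

\begin{example}[Recursions of Order One]\label{ex1}
Let $l=1$. The cases $r\in\{1,2\}$ contain the symmetric absolute value and asymmetric slope models fitted by \citet{CTH2026}. Here $\psi_{r+k}(\theta)=\theta_1^k\psi_r(\theta)$ for $k\ge0$. We call the model \emph{nondegenerate} if $\beta_1^*$ and all entries of $\psi_r^q$ and $\psi_1^s,\ldots,\psi_r^s$ are at least $1/K$. The corresponding subclasses are denoted by $\Pc_p^1(K)$ and $\Gc_p^1(K)$. Define
\[
\delta=\theta_1^*-\beta_1^*,\qquad \chi=|\det(\psi_r^q,\psi_r^e)| .
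\]
The persistence gap $\delta$ is nonnegative, since $\psi_{r+k}^e\ge\psi^q_{r+k}>0$ for all $k$. The number $\chi$ measures the difference between the leverage effects in the two recursions. It vanishes in symmetric models.
\end{example}

\begin{example}[Order Two with a Shared Root]\label{ex2}
Let $l=r=2$, $h\in[0,1]$, $u=1/\{4(1+h)\}$ and $\kappa>0$. Take $\psi_0^q=1$, $\psi_0^e=2$ and, for $k\ge0$,
\[
\psi^q_{1+k,\pm}=\kappa\sum_{i=0}^k4^{-i}u^{k-i},\qquad \psi^e_{1+k,\pm}=\kappa(2^{-k}+4^{-k}).
\]
Then $A_{\beta^*}(z)=(1-uz)(1-z/4)$ and $A_{\theta^*}(z)=(1-z/2)(1-z/4)$, so $\theta_1^*-\beta_1^*\ge1/4$. Both fractions $B/A$ are in lowest terms, including at $h=0$. Moreover, $\psi^s\ge0$ because $k+1\le2^k$.
\end{example}

\section{Methodology}\label{sec:method}

We first use exceedance indicators to form a confidence set, and then use tail means to choose a point in it. The procedure takes $K$ and a level $\alpha\in(0,1/2)$ as inputs.

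\subsection{A Confidence Set from Exceedances}

Let $\gamma=1-1/(3K)$ and $V_t=1+\sum_{j\ge1}\gamma^j|Y_{t-j}|$. Our instruments are $Z_t=V_t^{-2}$, with weight $w_Z=1$, and $Z_t=\gamma^jY_{t-j}^\pm V_t^{-2}$ for $j\ge1$, with weight $w_Z=\gamma^j$. The weights sum to $\Gamma=(1+\gamma)/(1-\gamma)$. For a sequence $(v_t)$, define
\[
\|v_t\|_T=\sum_Zw_Z\Bigl|\frac1T\sum_{t=1}^Tv_tZ_t\Bigr|,\qquad\text{and let}\qquad
H_T(\theta,\pi)=\bigl\|\one\{Y_t\le m_t(\theta)\}-\pi\bigr\|_T .
\]
With i.i.d.\ innovations, $\PP_t(Y_t\le q_t-xs_t)=F(-x)$ for every constant $x$. In particular, $e_t$ is the conditional quantile at the unknown level $F(-1)\in(0,\tau)$. We therefore set $\xi_T=\Gamma\{2\log(4/\alpha)/T\}^{1/2}$ and
\begin{align*}
\Cc_T&=\Bigl\{(\beta,\theta)\in\Theta_K:\ H_T(\beta,\tau)+\min_{0\le\pi\le\tau}H_T(\theta,\pi)\le\xi_T\Bigr\},\\
\widetilde\Cc_T&=\bigl\{(\beta,\theta)\in\Theta_K:\ H_T(\beta,\tau)\le\xi_T\bigr\}\supset\Cc_T .
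\end{align*}

\begin{proposition}\label{cover}
For every $T\ge1$, the set $\Cc_T$ contains $(\beta^*,\theta^*)$ with probability at least $1-\alpha/2$ under any model in $\Pc_p(K)$. The same holds for $\widetilde\Cc_T$ under any model in $\Gc_p(K)$.
\end{proposition}

\subsection{Constrained Autoregressive ES Regression}

The second step uses the score of \citet{B2020} and \citet{CTH2026},
\[
S_t(\beta,\theta)=m_t(\theta)-m_t(\beta)+\tau^{-1}\{Y_t-m_t(\beta)\}^-,\qquad G_T(\beta,\theta)=\|S_t(\beta,\theta)\|_T .
\]
The estimator $(\hat\beta,\hat\theta)$ is any point of $\Cc_T$ such that
\begin{equation}\label{est}
G_T(\hat\beta,\hat\theta)\le\inf_{\Cc_T}G_T+T^{-1/2}.
\end{equation}
If $\Cc_T$ is empty, we return a fixed point of $\Theta_K$. We define $(\tilde\beta,\tilde\theta)$ in the same way from $\widetilde\Cc_T$. Our bounds hold simultaneously for all choices allowed by \eqref{est}, so any universally measurable selection may be used.

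\section{Theoretical Results}\label{sec:theory}

We begin with notation. For a class $\Qc$ of models and a target $g$, let $\risk(g;\Qc)$ be the infimum of those $x$ for which some estimator $\hat g$ satisfies
\[
\sup_{P\in\Qc}P(\|\hat g-g\|_2>x)\le\alpha .
\]
Our targets are $\theta^*$, its autoregressive coefficient $\theta_1^*$, and the next expected shortfall $e_{T+1}$. Unless stated otherwise, $c$, $C$ and $T_0$ are positive constants that depend only on $(\tau,l,r,K,\alpha)$, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Root-$T$ Estimation under a First Moment}

\begin{theorem}\label{th1}
Consider a model in $\Pc_1(K)$. Suppose that $\deg A_{\theta^*}=l$, that $\deg A_{\beta^*}\ge1$, and that these polynomials have no common zero. Suppose also that, in one of the two coordinates, both $B_{\beta^*}/A_{\beta^*}$ and $B_{\theta^*}/A_{\theta^*}$ are in lowest terms. Then for $T\ge T_0$, with probability at least $1-\alpha$, the set $\Cc_T$ contains $(\beta^*,\theta^*)$ and
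\[
\|\hat\theta-\theta^*\|_2\le\sup_{(\beta,\theta)\in\Cc_T}\|\theta-\theta^*\|_2\le CT^{-1/2}.
\]
Here $C$ and $T_0$ may also depend on $(\beta^*,\theta^*)$, but not on $f$.
\end{theorem}

The algebraic conditions exclude only a Lebesgue null set of parameters. For comparison, the score in \citet{CTH2026} has conditional variance $s_t^2\{\tau^{-1}\EE(\zeta_t^2\mid\zeta_t\le0)-1\}$, and this factor enters their asymptotic covariance. It plays no role in Theorem~\ref{th1} and may be infinite.

\subsection{Minimax Rates for Recursions of Order One}

Theorem~\ref{th1} is not uniform as the roots approach each other. In the setting of Example~\ref{ex1}, the loss of accuracy is described exactly by
\[
\varepsilon_T=\min\Bigl\{T^{-(1-1/p)},\ \frac1{\delta(\delta+\chi)\sqrt T}\Bigr\},
\]
with the convention $1/0=\infty$.

\begin{theorem}\label{th2}
For every $p\in[1,2]$, every model in $\Pc_p^1(K)$ and every $T\ge T_0$, with probability at least $1-\alpha$,
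\[
\|\hat\theta-\theta^*\|_2+|m_{T+1}(\hat\theta)-e_{T+1}|\le C\varepsilon_T,\qquad
|\hat\theta_1-\theta_1^*|\le C(T^{-1/2}+\delta\varepsilon_T).
\]
\end{theorem}

The next theorem gives a matching lower bound around every regular model. We call an i.i.d.\ model \emph{$K_0$-regular} if
\begin{gather}
\int f(z)\log\frac{\sigma f(z)}{f(z/\sigma)}\,dz\le K_0(\sigma-1)^2\quad\text{for all }\sigma\ge1,\label{R1}\\
\Lambda:=\sum_{j\ge1}\max_\pm\EE|\psi^s_{j\pm}\zeta_1-\psi^q_{j\pm}|\le1-1/K_0.\label{R2}
\end{gather}
Condition \eqref{R1} bounds the information about scale. Condition \eqref{R2} is a first-moment stability condition.

\begin{theorem}\label{th3}
Let $K_0\ge2$. There exist $K\ge K_0$, depending only on $(\tau,r,K_0)$, and $c>0$, depending also on $\alpha$, such that the following holds for all $p\in[1,2]$ and $T\ge1$. For every $K_0$-regular $P\in\Pc^1_p(K_0)$, there are $P',P''\in\Pc_p^1(K)$ such that $\Qc=\{P,P',P''\}$ satisfies
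\[
\risk(\theta^*;\Qc)\ge c\varepsilon_T,\qquad
\risk(e_{T+1};\Qc)\ge c\varepsilon_T,\qquad
\risk(\theta_1^*;\Qc)\ge c(T^{-1/2}+\delta\varepsilon_T),
\]
where $\delta$, $\chi$ and $\varepsilon_T$ are those of $P$. The three models have the same $\beta^*$. Their gaps lie in $[\delta,2\delta+T^{-1/2}]$ and their leverage differences lie in $[\chi,2\chi]$.
\end{theorem}

In particular, knowing the conditional quantile exactly would not improve the rates. Taking the worst case in Theorems~\ref{th2} and~\ref{th3} gives the phase transition.

\begin{corollary}\label{cor}
Let $K$ be sufficiently large, depending on $(\tau,r)$. Let $p\in[1,2]$, $\delta_0\in[0,1/4]$ and $\delta_T=T^{-(2-p)/(4p)}$. For $\Qc=\{P\in\Pc^1_p(K):\delta\ge\delta_0\}$ and $T\ge T_0$,
\[
\risk(\theta^*;\Qc)\asymp\risk(e_{T+1};\Qc)\asymp\frac1{\max(\delta_0,\delta_T)^2\sqrt T},\qquad
\risk(\theta_1^*;\Qc)\asymp\frac1{\max(\delta_0,\delta_T)\sqrt T}.
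\]
In particular, $\risk\{\theta_1^*;\Pc_p^1(K)\}\asymp T^{-(3p-2)/(4p)}$.
\end{corollary}

Table~\ref{tab} shows that, for $p<2$, the difficulty of estimating $\theta_1^*$ is not monotone in the gap. At $\delta=0$, all points of the line have the same persistence, so the position of the ES on it does not matter. At a fixed gap, the dynamics reveal that position. At the critical gap, the position matters but is not revealed. For $p=1$, no ES forecast is uniformly consistent over $\Pc_1^1(K)$, and yet the persistence of the ES has minimax rate $T^{-1/4}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Target&$\delta=0$&$\delta\asymp\delta_T$&fixed $\delta>0$\\
\hline
$\theta^*$ and $e_{T+1}$&$T^{-(1-1/p)}$&$T^{-(1-1/p)}$&$T^{-1/2}$\\
$\theta_1^*$&$T^{-1/2}$&$T^{-(3p-2)/(4p)}$&$T^{-1/2}$\\
\hline
\end{tabular}
\caption{The rates of Theorems~\ref{th2} and~\ref{th3} when $\chi=0$.}\label{tab}
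\end{table}

\subsection{The Roles of Independence and of Distinct Roots}

\begin{theorem}\label{th4}
Let $p\in(1,2]$, and let $K$ be sufficiently large, depending on $(\tau,r)$. The following hold for $T\ge T_0$, with constants that may also depend on $p$.
\begin{enumerate}
\item[(i)] For $\Qc=\{P\in\Gc^1_p(K):\delta\ge1/4\}$, we have $\risk(\theta^*;\Qc)\asymp\risk(\theta_1^*;\Qc)\asymp T^{-(1-1/p)}$. The estimator $\tilde\theta$ attains this rate over all of $\Gc_p^1(K)$.
\item[(ii)] For $l=r=2$, there are $P,P'\in\Pc_p(K)$, with $P$ as in Example~\ref{ex2}, such that $\risk(\theta_1^*;\{P,P'\})\ge cT^{-(1-1/p)}$. In both models $\theta_1^*-\beta_1^*\ge1/4$, and all fractions $B/A$ are in lowest terms with $\deg A=2$.
\end{enumerate}
\end{theorem}

In the estimation theory of \citet{CTH2026}, the i.i.d.\ assumption serves to choose weights, and so affects only the asymptotic variance. Part (i) and Corollary~\ref{cor} show that for $p<2$ it changes the optimal rate. Part (ii) shows that the absence of common zeros in Theorem~\ref{th1} cannot be replaced by a lower bound on the distance between the two polynomials, if the rate $T^{-1/2}$ is to hold uniformly.

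\section{Discussion}\label{sec:disc}

We have studied how far estimation in the model of \citet{CTH2026} can be improved under heavy tails. If only the conditional quantile and ES are modeled, no choice of robust loss can uniformly beat the rate $T^{-(1-1/p)}$. If the innovations are also i.i.d., the separate recursions carry information about the ES that does not come from extreme observations. For nondegenerate recursions of order one, our bounds determine the value of that information up to constants.

The gain relies on the ES recursion being correctly specified, because the method uses that recursion in place of observations from the far tail. Our results concern rates: the constants are conservative, and we make no claim about the computational cost of \eqref{est} or its accuracy at practical sample sizes. Sharp constants, and sharp rates near shared roots when $l\ge2$, remain open.

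\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminary Lemmas}

In this section the model belongs to $\Gc_p(K)$. Let $\gn\phi=\sup_{j\ge0}\gamma^{-2j}\|\phi_j\|_\infty$. For $\theta\in\Bc_K$, we can write $A_\theta(z)=\prod_{i=1}^l(1-\lambda_iz)$ with $|\lambda_i|\le1-1/K<\gamma^2$. Hence $|A_\theta|\ge c$ on $|z|\le\gamma^{-2}$, and Cauchy's estimates give
\[
\gn{\psi(\theta)}\le C,\qquad\gn{\psi(\theta)-\psi(\theta')}\le C\|\theta-\theta'\|_2\qquad(\theta,\theta'\in\Bc_K).
\]
The definitions also give
\[
|L_t(\phi)|\le\gn\phi V_t,\qquad 1/K\le s_t\le CV_t,\qquad \EE V_t\le C,\qquad 0\le Z_t\le1/V_t,
\]
and, for every sequence $(v_t)$,
\begin{equation}\label{dual}
\Bigl|\frac1T\sum_{t=1}^T\frac{v_tL_t(\phi)}{V_t^2}\Bigr|\le\gn\phi\,\|v_t\|_T,\qquad \|v_t\|_T\le\Gamma\max_{t\le T}\frac{|v_t|}{V_t}.
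\end{equation}
We write $I_t(\theta)=\one\{Y_t\le m_t(\theta)\}$.

\begin{lemma}\label{chain}
$\EE\sup_{\theta\in\Bc_K}\|(1-\EE_t)I_t(\theta)\|_T\le CT^{-1/2}$.
\end{lemma}

\begin{proof}
The weights are summable. It therefore suffices to fix an instrument and show that $\EE\sup_\theta|M(\theta)|\le C\sqrt T$, where $M(\theta)=\sum_{t\le T}Z_t(1-\EE_t)I_t(\theta)$.

By \citet{F1975}, a martingale with increments bounded by $2$ and predictable variation at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+4x)\}$. A union bound and integration show that the maximum of $N$ such absolute values has mean at most
\begin{equation}\label{max}
C\bigl\{\sqrt{v\log(2N)}+\log(2N)\bigr\}.
\end{equation}
The conditional density of $Y_t$ is at most $K^2$, and $|m_t(\theta)-m_t(\theta')|\le C_1V_t\|\theta-\theta'\|_2$. Since $Z_t\le1/V_t\le1$, the martingale $M(\theta)-M(\theta')$ has predictable variation at most $CT\|\theta-\theta'\|_2$.

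For $0\le k\le k_T=\lceil\log_2T\rceil$, take a $2^{-k}$-net $\mathcal N_k$ of $\Bc_K$ with $\log(2|\mathcal N_k|)\le C(k+1)$. Link each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$. Then \eqref{max} gives
\[
\EE\max_{\mathcal N_{k_T}}|M|\le C\sum_{k=0}^{k_T}\bigl\{\sqrt{T2^{-k}(k+1)}+k+1\bigr\}\le C\sqrt T.
\]
Finally, let $\theta'\in\mathcal N_{k_T}$ be within $1/T$ of $\theta$. Then $|I_t(\theta)-I_t(\theta')|\le J_t(\theta')$, where $J_t(\theta')=\one\{|Y_t-m_t(\theta')|\le C_1V_t/T\}$ and $Z_t\EE_tJ_t(\theta')\le C/T$. Hence
\[
|M(\theta)-M(\theta')|\le\Bigl|\sum_{t\le T}Z_t(1-\EE_t)J_t(\theta')\Bigr|+C.
\]
By \eqref{max} with $v\le C$, the maximum of the right side over $\mathcal N_{k_T}$ has mean at most $C\log(2T)$.
\end{proof}

Let $\Phi$ be the cone of sequences $\phi$ for which $\phi_0$ is arbitrary and $(\phi_j)_{j\ge1}$ is a linear combination of three sequences $\{\psi_j(\theta)\}_{j\ge1}$ with $\theta\in\Bc_K$.

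\begin{lemma}\label{gram}
There is a constant $R$ such that, for $T\ge T_0$ and with probability at least $1-\alpha/8$,
\begin{equation}\label{grameq}
\frac1T\sum_{t=1}^T\one\{V_t\le R\}L_t(\phi)^2\ge c\gn\phi^2\qquad\text{for all }\phi\in\Phi.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=r+2l$ and $N(\phi)=\max_{1\le j\le n}\|\phi_j\|_\infty$. For $\phi\in\Phi$, multiplying $\sum_{j\ge1}\phi_jz^j$ by the three denominators gives a polynomial of degree at most $n$. Its coefficients involve only $\phi_1,\ldots,\phi_n$, so they are at most $CN(\phi)$. Cauchy's estimates on $|z|=\gamma^{-2}$ then give
\begin{equation}\label{cone}
\sup_{j\ge1}\gamma^{-2j}\|\phi_j\|_\infty\le C_2N(\phi).
\end{equation}

Since $\EE V_t\le C$, Markov's inequality provides $R_0\ge1$ such that, on an event $\mathcal A$ of probability at least $1-\alpha/16$, we have $V_t\le R_0$ for at least half of the indices $t\le T$. Put $R=R_0+n$. Note that $V_{t+1}\le V_t+|Y_t|$. By (b), the conditional density of $Y_t$ is at least $c$ on $[-1,1]$ whenever $V_t\le R$. Consequently, on $\{V_t\le R_0\}$, the density of $(Y_t,\ldots,Y_{t+n-1})$ given $\Hc_t$ is at least $c$ on $[-1,1]^n$, and $V_{t+n}\le R$ on that cube.

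Fix $\phi\in\Phi$ with $\gn\phi=1$, and let $W_t=\one\{V_t\le R\}L_t(\phi)^2\in[0,R^2]$. On $[0,1]^n$, the variable $L_{t+n}(\phi)$ is affine with slopes $\phi_{j+}$, $1\le j\le n$. On $[-1,0]^n$, it is affine with slopes $-\phi_{j-}$. The integral of its square over $[-1,1]^n$ is therefore at least $N(\phi)^2/12$. This is bounded below if $N(\phi)\ge1/(2C_2R)$. Otherwise, \eqref{cone} gives $|\phi_0|=1$ and $|L_{t+n}(\phi)|\ge1/2$ on the cube. In both cases,
\[
\EE_tW_{t+n}\ge c_1\one\{V_t\le R_0\}.
\]
The bounded variables $W_{t+n}-\EE_tW_{t+n}$ are uncorrelated at lags $n$ and above. By Chebyshev's inequality, for $T\ge8n$ we have $T^{-1}\sum_{t\le T}W_t\ge c_1/4$ on $\mathcal A$, outside an event of probability at most $C/T$.

It remains to make this uniform in $\phi$. The set $\{\phi\in\Phi:\gn\phi=1\}$ is totally bounded in the weaker norm $\sup_j\gamma^{-j}\|\phi_j\|_\infty$. On this set, $W_t$ is $2R^2$-Lipschitz in that norm. A union bound over a fixed finite net of radius $c_1/(16R^2)$ completes the proof.
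\end{proof}

At the true parameter, $S_t=s_t(\zeta_t^-/\tau-1)$. Thus $Z_tS_t$ is a martingale difference with $\EE|Z_tS_t|^p\le C$. For martingale differences $D_t$ and $1\le p\le2$, we have $\EE|\sum_tD_t|^p\le2\sum_t\EE|D_t|^p$ \citep{vBE1965}. Hence $\EE G_T(\beta^*,\theta^*)\le CT^{-(1-1/p)}$. By the two lemmas and Markov's inequality, for $T\ge T_0$ there is an event $\mathcal E_T$ of probability at least $1-\alpha/2$ on which \eqref{grameq} holds and
\begin{equation}\label{event}
\sup_{\theta\in\Bc_K}\|(1-\EE_t)I_t(\theta)\|_T\le CT^{-1/2},\quad G_T(\beta^*,\theta^*)\le CT^{-(1-1/p)},\quad V_{T+1}\le C.
\end{equation}

\begin{lemma}\label{line}
On $\mathcal E_T$, the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(i)] Every $(\beta,\theta)\in\widetilde\Cc_T$ satisfies $\gn{\psi(\theta)-\psi^e}\le C\{G_T(\beta,\theta)+T^{-(1-1/p)}\}$.
\item[(ii)] If the model is in $\Pc_p(K)$, then for every $(\beta,\theta)\in\Cc_T$ there is a number $h$ with
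\begin{equation}\label{lineeq}
c\le1+h\le C,\qquad\gn{\psi(\theta)-\psi^e-h\psi^s}\le CT^{-1/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\theta\in\Bc_K$ and $H_T(\theta,\pi)\le\xi_T$. Let $v_t=\pi-\EE_tI_t(\theta)$. By \eqref{event}, $\|v_t\|_T\le CT^{-1/2}$. Suppose further that $\PP_t(\zeta_t\le-x)=\pi$ for all $t$, for a number $x\in[0,C]$. With $\phi=\psi(\theta)-\psi^q-x\psi^s\in\Phi$, we have
\[
v_t=\int_{-x-L_t(\phi)/s_t}^{-x}f_t(z)\,dz .
\]
Thus $v_tL_t(\phi)\ge0$ for all $t$. When $V_t\le R$, the scale $s_t$ and both limits of integration are bounded, so $v_tL_t(\phi)\ge cL_t(\phi)^2$. By \eqref{grameq} and \eqref{dual}, $c\gn\phi^2\le\gn\phi\|v_t\|_T$. That is,
\begin{equation}\label{key}
\gn{\psi(\theta)-\psi^q-x\psi^s}\le CT^{-1/2}.
\end{equation}

(i) Apply \eqref{key} to $\beta$, with $\pi=\tau$ and $x=0$. This gives $\gn{\psi(\beta)-\psi^q}\le CT^{-1/2}$. Now let $\phi=\psi(\theta)-\psi^e$. The score is Lipschitz in $m_t(\beta)$, so
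\[
|S_t(\beta,\theta)-S_t(\beta^*,\theta^*)+L_t(\phi)|\le CT^{-1/2}V_t .
\]
By \eqref{dual} and \eqref{grameq},
\[
c\gn\phi\le\|L_t(\phi)\|_T\le G_T(\beta,\theta)+G_T(\beta^*,\theta^*)+CT^{-1/2}.
\]
The claim follows from \eqref{event}.

(ii) Choose $\pi\in[0,\tau]$ with $H_T(\theta,\pi)\le\xi_T$. The instrument $V_t^{-2}$ in $\|v_t\|_T$ gives
\[
\pi\ge\frac1T\sum_{t\le T}V_t^{-2}\,\EE_tI_t(\theta)-CT^{-1/2}.
\]
When $V_t\le R$, we have $\EE_tI_t(\theta)\ge F(-C)\ge c$. By \eqref{grameq} with $\phi=(1,0,0,\ldots)$, a fraction at least $c$ of the indices have $V_t\le R$. Hence $\pi\ge c$. Let $x=-F^{-1}(\pi)\ge0$. Since $\EE\zeta_1^-=\tau$, Markov's inequality gives $x\le\tau/\pi\le C$. So \eqref{key} applies. Combining its zeroth coordinate with the bound on $\psi(\beta)$ from (i) gives
\[
1/K\le\psi_0(\theta)-\psi_0(\beta)\le x\psi_0^s+CT^{-1/2}.
\]
Thus $x\ge c$, and we take $h=x-1$.
\end{proof}

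\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{cover}]
In the i.i.d.\ class, $U=[H_T(\beta^*,\tau)+H_T\{\theta^*,F(-1)\}]/(2\Gamma)$ is a convex combination of variables $|M|$. Each $M$ is a sum of $T$ martingale differences that lie in predictable intervals of length at most $1/T$. Hoeffding's lemma gives $\EE\exp(a|M|)\le2\exp\{a^2/(8T)\}$ for $a>0$, and Jensen's inequality extends this bound to $U$. Hence $\PP(U>x)\le2\exp(-2Tx^2)$. Take $x=\xi_T/(2\Gamma)$. In the general class, apply the same argument to $U=H_T(\beta^*,\tau)/\Gamma$.
\end{proof}

In the next three proofs, we work on the intersection of $\mathcal E_T$ with the relevant coverage event. It has probability at least $1-\alpha$.

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $(\beta,\theta)\in\Cc_T$, with $h$ as in \eqref{lineeq}. Restrict attention to the coordinate named in the theorem, and use the subscripts $q$ and $e$ for $\beta^*$ and $\theta^*$. By \eqref{lineeq}, the function $B_\theta/A_\theta-(1+h)B_e/A_e+hB_q/A_q$ is $O(T^{-1/2})$ on the unit circle. Hence all coefficients of the polynomial
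\[
D=B_\theta A_qA_e-(1+h)B_eA_qA_\theta+hB_qA_eA_\theta
\]
are $O(T^{-1/2})$.

Reduce $D$ modulo $A_e$. The fixed polynomial $B_eA_q$ is invertible modulo $A_e$, and $1+h\ge c$. So the remainder of $A_\theta$ on division by $A_e$ is $O(T^{-1/2})$. Since $\deg A_\theta\le\deg A_e$ and $A_\theta(0)=A_e(0)=1$, it follows that $A_\theta=A_e+O(T^{-1/2})$.

Next, evaluate $D$ at a zero $z_0$ of $A_q$. This gives $hB_q(z_0)A_e(z_0)A_\theta(z_0)=O(T^{-1/2})$. As $B_q(z_0)A_e(z_0)\ne0$, we obtain $h=O(T^{-1/2})$ for large $T$. Thus $\gn{\psi(\theta)-\psi^e}=O(T^{-1/2})$. Finally, \eqref{filter} gives
\begin{equation}\label{recover}
\theta_0=-A_\theta(1)\psi_0(\theta),\qquad B_\theta(z)=A_\theta(z)\sum_{j\ge1}\psi_j(\theta)z^j,
\end{equation}
so the remaining coordinates of $\theta-\theta^*$ are also $O(T^{-1/2})$.
\end{proof}

For nondegenerate models of order one, we write from now on
\[
\rho=\beta_1^*,\qquad\lambda=\theta_1^*,\qquad b=\psi_r^q,\qquad d=\psi_r^e .
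\]
Every $\theta\in\Bc_K$ satisfies $(\theta_1-\lambda)d=\{\psi_{r+1}(\theta)-\psi_{r+1}^e\}-\theta_1\{\psi_r(\theta)-d\}$. The entries of $d$ are at least $1/K$, so this identity and \eqref{recover} yield
\begin{equation}\label{inv}
\|\theta-\theta^*\|_2\le C\gn{\psi(\theta)-\psi^e}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th2}]
Take $h$ from \eqref{lineeq} for $\theta=\hat\theta$. We bound $h$ in two ways.

First, $G_T(\hat\beta,\hat\theta)\le CT^{-(1-1/p)}$ by \eqref{est} and \eqref{event}. Lemma~\ref{line}(i), together with \eqref{lineeq} and $\psi_0^s\ge1/K$, then gives $|h|\le CT^{-(1-1/p)}$.

Second, let $g_k=(1+h)\lambda^kd-h\rho^kb\in\RR^2$. By \eqref{lineeq},
\begin{equation}\label{geo}
g_k=\hat\theta_1^k\psi_r(\hat\theta)+O(T^{-1/2}),\qquad k=0,1,2,
\end{equation}
and all these vectors are bounded. Direct expansion gives
\[
g_{0+}g_{2+}-g_{1+}^2=-h(1+h)b_+d_+\delta^2,\qquad
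\det(g_0,g_1)=-h(1+h)\delta\det(b,d).
\]
The left sides vanish for an exactly geometric sequence, so by \eqref{geo} they are $O(T^{-1/2})$. Since $1+h\ge c$, we obtain $|h|\delta(\delta+\chi)\le CT^{-1/2}$.

Together, the two bounds give $|h|\le C\varepsilon_T$. As $\varepsilon_T\ge cT^{-1/2}$, we have $\gn{\psi(\hat\theta)-\psi^e}\le C\varepsilon_T$. The first assertion follows from \eqref{inv} and $V_{T+1}\le C$. For the second, \eqref{geo} gives
\[
(\hat\theta_1-\lambda)g_0=g_1-\lambda g_0+O(T^{-1/2})=h\delta b+O(T^{-1/2}),
\]
and the entries of $g_0=b+(1+h)(d-b)$ are at least $1/K$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th4}(i)]
By the definition of the estimator and \eqref{event}, $G_T(\tilde\beta,\tilde\theta)\le CT^{-(1-1/p)}$. Apply Lemma~\ref{line}(i) and \eqref{inv}.
\end{proof}

\section{Proofs of the Lower Bounds}

We use the two-point method. Let $\mathrm{KL}(P,P')$ be the Kullback--Leibler divergence between the laws of $(Y_1,\ldots,Y_T)$. It is the $P$-expectation of the sum of the one-step conditional divergences. If $\mathrm{KL}(P,P')<2(1-2\alpha)^2$, then Pinsker's inequality makes the total variation distance less than $1-2\alpha$. If, in addition, the targets under the two models differ by at least $2x$ on every sample path, then
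\begin{equation}\label{lecam}
\risk(g;\{P,P'\})\ge x.
\end{equation}
Indeed, the events that an estimator is at distance less than $x$ from each target are disjoint. They cannot both have probability $1-\alpha$ or more under their respective models.

Below, $P\in\Pc_p^1(K_0)$ is $K_0$-regular and $\zeta\sim f$. The symbols $q_t$ and $s_t$ always denote the functions of the history determined by the parameters of $P$. Constants depend only on $(\tau,r,K_0)$ unless a subscript shows otherwise.

\begin{lemma}\label{contam}
Let $0<\eta\le1/2$ and $0\le h\le\eta^{1-1/p}$. Let $J$ be Bernoulli$(\eta)$ and independent of $\zeta$, and put
\[
\tilde\zeta=\zeta-(h/\eta)J\one\{\zeta\le0\},\qquad\zeta'=\tilde\zeta/(1+h).
\]
Then $\tilde\zeta$ has density at least $(1-\eta)f$. The variable $\zeta'$ satisfies (a), satisfies (b) with constant $4K_0$, and has $\EE|\zeta'|^p\le4K_0$ and $\EE|\zeta'-\zeta|\le Ch$.
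\end{lemma}

\begin{proof}
Only nonpositive values are moved, and they are moved to the left. So $\PP(\tilde\zeta\le0)=\tau$ and $\EE\tilde\zeta^-=\tau(1+h)$, which gives (a). The density $\tilde f$ of $\tilde\zeta$ equals $f$ for $z>0$. For $z\le0$, it equals $(1-\eta)f(z)+\eta f(z+h/\eta)\one\{z\le-h/\eta\}$. Hence $(1-\eta)f\le\tilde f\le K_0$, and (b) follows because $h\le1$. The moment bounds follow from $\|\tilde\zeta-\zeta\|_{L^p}\le h\eta^{1/p-1}\le1$ and $\EE|\tilde\zeta-\zeta|=\tau h$.
\end{proof}

The next lemma uses a familiar device from GARCH theory; see \citet{FZa2004}.

\begin{lemma}\label{ratio}
Let $\mu\ge2$ and $\lambda\le\lambda'\le\lambda^{1-1/(2\mu)}$. If $\nu_0=0$ and $0\le\nu_{j\pm}\le aj^2(\lambda')^j$ for $j\ge1$, then $\|L_t(\nu)/s_t\|_{L^\mu(P)}\le C_\mu a$ for all $t$.
\end{lemma}

\begin{proof}
Nondegeneracy and $\rho\le\lambda$ give $\psi^s_{j\pm}\ge\lambda^j/K_0$ for all $j\ge1$. With $y_j=\lambda^j|Y_{t-j}|$, we therefore have $y_j/s_t\le K_0y_j/(1+y_j)\le K_0y_j^{1/\mu}$. Also $\EE y_j\le K_0\lambda^j$. By Minkowski's inequality, the norm is at most
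\[
Ca\sum_{j\ge1}j^2(\lambda'/\lambda)^j\lambda^{j/\mu}\le Ca\sum_{j\ge1}j^2\lambda^{j/(2\mu)}\le C_\mu a.\qedhere
\]
\end{proof}

Since $1/K_0\le\lambda\le1-1/K_0$, the condition on $\lambda'$ holds whenever $0\le\lambda'-\lambda\le c_\mu$.

\begin{lemma}\label{stable}
There is a constant $a_0\in(0,1]$ with the following property. Consider a model with quantile parameter $\beta^*$, ES coefficients $\psi'$ and innovations $\zeta_t'$. Suppose that $\sum_{j\ge0}\|\psi'_j-\psi^e_j\|_\infty\le a_0$. Suppose also that, given any history, $\zeta'_t$ can be coupled with $\zeta\sim f$ so that $\EE_t|\zeta_t'-\zeta|\le a_0$. Then $\sup_t\EE|Y_t|\le C$ in this model.
\end{lemma}

\begin{proof}
In this model $Y_t=L_t\{(\psi'-\psi^q)\zeta_t'-\psi^q\}$. Hence $\EE_t|Y_t|\le C+\sum_{j\ge1}\Lambda_j|Y_{t-j}|$, where
\[
\Lambda_j=\max_\pm\EE|\psi^s_{j\pm}\zeta-\psi^q_{j\pm}|+a_0\|\psi_j^s\|_\infty+(K_0+1)\|\psi_j'-\psi_j^e\|_\infty .
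\]
By \eqref{R2}, $\sum_j\Lambda_j\le\Lambda+Ca_0\le1-1/(2K_0)$ for small $a_0$. Induction on $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Let $\omega\in(0,1/2]$ be a small constant, chosen last. Set $h=\omega\varepsilon_T$ and $\eta=\omega/T$, so that $h\le\eta^{1-1/p}$. Contaminating the innovations as in Lemma~\ref{contam} would move the ES coefficients to $\psi^e+h\psi^s$, which in general is not a recursion of order one. We construct a recursion that is very close to it.

\emph{Step 1: the alternative.} Let $\psi'_j=\psi^e_j+h\psi^s_j$ for $0\le j\le r$, and write $d'=\psi_r'=d+h(d-b)$. Define
\[
\lambda_\pm=\lambda+h\delta\,b_\pm/d'_\pm,\qquad\lambda'=\max(\lambda_+,\lambda_-),\qquad\psi'_{r+k}=(\lambda')^kd' .
\]
Then $\psi'=\psi(\theta')$ for a parameter $\theta'$ of order one with $\theta'_1=\lambda'$. Let $P'$ have parameters $(\beta^*,\theta')$ and i.i.d.\ innovations distributed as $\zeta'$ in Lemma~\ref{contam}. Its gap lies in $[\delta,(1+h)\delta]$, and its leverage difference is $|\det(b,d')|=(1+h)\chi$.

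\emph{Step 2: the approximation error.} Let $\nu=\psi'-\psi^e-h\psi^s$, so that $\nu_j=0$ for $j\le r$. Since $d'+hb=(1+h)d$,
\[
\nu_{r+k,\pm}=d'_\pm\{(\lambda')^k-\lambda_\pm^k\}+\bigl[d'_\pm(\lambda_\pm^k-\lambda^k)+hb_\pm(\rho^k-\lambda^k)\bigr].
\]
We have $|\lambda_+-\lambda_-|=h\delta|\det(b,d')|/(d'_+d'_-)\le Ch\delta\chi$. So the first term lies between $0$ and $Ch\delta\chi\,k(\lambda')^k$. In the square bracket, expand the convex function $x^k$ about $\lambda$. The linear terms cancel, because $d'_\pm(\lambda_\pm-\lambda)=hb_\pm(\lambda-\rho)$. So the bracket lies between $0$ and $Ch\delta^2k^2(\lambda')^k$. As $\lambda'\ge1/K_0$, we conclude that
\begin{equation}\label{nu}
0\le\nu_{j\pm}\le Ch\delta(\delta+\chi)\,j^2(\lambda')^j\qquad(j\ge1).
\end{equation}

\emph{Step 3: membership in the class.} For small $\omega$, we have $\lambda'\le1-1/(2K_0)$ and $\|\theta'\|_2\le C$. By \eqref{nu}, $\psi'\ge\psi^e$ entrywise and $\sum_j\|\psi'_j-\psi_j^e\|_\infty\le C\omega$. Lemmas~\ref{contam} and~\ref{stable} now show that $P'\in\Pc_p^1(K)$, for a constant $K$ that does not depend on $\omega$.

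\emph{Step 4: the divergence.} Given the history, $(Y_t-q_t)/s_t$ has density $f$ under $P$. Under $P'$ it is distributed as $\sigma_t\tilde\zeta$, where
\[
\sigma_t=1+\frac{L_t(\nu)}{(1+h)s_t}\ge1 .
\]
Its density under $P'$ is thus at least $(1-\eta)f(z/\sigma_t)/\sigma_t$. By \eqref{R1}, \eqref{nu} and Lemma~\ref{ratio} with $\mu=2$,
\[
\mathrm{KL}(P,P')\le\sum_{t=1}^T\bigl\{2\eta+K_0\EE_P(\sigma_t-1)^2\bigr\}\le2\omega+CTh^2\delta^2(\delta+\chi)^2\le C\omega .
\]

\emph{Step 5: separation.} We have $\theta'_1-\theta_1^*\ge ch\delta$. Since $\psi_1(\theta)=-\theta_2$ in order one, $\|\theta'-\theta^*\|_2\ge h/K_0$. On every sample path, $m_{T+1}(\theta^*)-m_{T+1}(\theta')\ge hs_{T+1}\ge h/K_0$. Once $\omega$ is small enough in terms of $\alpha$, \eqref{lecam} gives all the claimed bounds except for the term $T^{-1/2}$.

For that term, let $P''$ keep $\beta^*$, $f$ and $\psi_0^e,\ldots,\psi_r^e$, and replace $\lambda$ by $\lambda''=\lambda+\omega T^{-1/2}$. Its ES coefficients are $\psi^e+\nu$, where now $\nu_0=0$ and $0\le\nu_{j\pm}\le C\omega T^{-1/2}j(\lambda'')^j$. Step 3 applies again. Step 4, with no contamination and $\sigma_t=1+L_t(\nu)/s_t$, gives $\mathrm{KL}(P,P'')\le C\omega^2$. Hence $\risk(\theta_1^*;\{P,P''\})\ge\omega T^{-1/2}/2$.
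\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $T^{-(1-1/p)}=\delta_T^{-2}T^{-1/2}$, we have $\varepsilon_T\le\max(\delta,\delta_T)^{-2}T^{-1/2}$, with equality when $\chi=0$. The upper bounds follow from Theorem~\ref{th2} and $\delta_T\le1$.

For the lower bounds, let $f$ be the normal density with $\tau$-quantile $0$ and ES $-1$. If its mean is $m$ and its variance is $v$, the integral in \eqref{R1} equals
\[
\log\sigma+\frac{\sigma^{-2}-1}2+\frac{m^2(\sigma-1)^2}{2v\sigma^2}\le\Bigl(1+\frac{m^2}{2v}\Bigr)(\sigma-1)^2 .
\]
Take $\rho=1/4$, $\lambda=1/4+\delta$ with $\delta\in[0,1/4]$, and $\psi_0^q=\psi_0^s=1$. Let all entries of $\psi_j^q$ and $\psi_j^s$, $1\le j\le r$, equal $\kappa$. For a small $\kappa$ depending on $(\tau,r)$, we have $\Lambda\le1/2$. The induction in Lemma~\ref{stable} then bounds $\EE|Y_t|$. So this model has $\chi=0$ and is a $K_0$-regular member of $\Pc_p^1(K_0)$, with $K_0$ depending only on $(\tau,r)$. Apply Theorem~\ref{th3} with $\delta=\max(\delta_0,\delta_T/4)$. All three models have gap at least $\delta_0$, and the classes increase with $K$.
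\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th4}]
(i) Let $P$ be the Gaussian model of the preceding proof with $\delta=1/4$. Put $\mu=p/(p-1)\ge2$ and $h=\omega T^{-1/\mu}$. Keep $\beta^*$ and $\psi_0^e,\ldots,\psi_r^e$, and replace $\lambda$ by $\lambda'=\lambda+h$. The new ES coefficients are $\psi^e+\nu$, with $\nu_0=0$ and $0\le\nu_{j\pm}\le Chj(\lambda')^j$. The new scale is $(1+U_t)s_t$, where $U_t=L_t(\nu)/s_t\ge0$.

Fix a small constant $a_1\le1/2$, and define the innovations of $P'$ as follows. If $0<U_t\le a_1$, the conditional law of $\zeta_t'$ is that of $\zeta'$ in Lemma~\ref{contam}, with $(U_t,U_t^\mu)$ in place of $(h,\eta)$. This is allowed because $(U_t^\mu)^{1-1/p}=U_t$. Otherwise, $\zeta_t'$ has density $f$. For small $a_1$ and $\omega$, Lemmas~\ref{contam} and~\ref{stable} give $P'\in\Qc$.

In the first case, $(Y_t-q_t)/s_t$ is distributed under $P'$ as $\tilde\zeta$, so the one-step divergence is at most $2U_t^\mu$. In the second case, \eqref{R1} bounds it by $K_0U_t^2\le K_0a_1^{2-\mu}U_t^\mu$. By Lemma~\ref{ratio},
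\[
\mathrm{KL}(P,P')\le C_\mu Th^\mu=C_\mu\omega^\mu .
\]
The autoregressive coefficients differ by $h=\omega T^{-(1-1/p)}$, so \eqref{lecam} applies for small $\omega$.

(ii) Let $h=\omega T^{-(1-1/p)}$ and $\eta=\omega/T$. Let $P$ be the model of Example~\ref{ex2} with this $h$ and the same normal density $f$. Since $1/4-u=hu$, we have $h\sum_{i=0}^k4^{-i}u^{k-i}=(1+h)4^{-k}-u^k$. Hence $\psi'=(1+h)\psi^e-h\psi^q$ satisfies
\[
\psi'_{1+k,\pm}=\kappa\{(1+h)2^{-k}+u^k\}.
\]
This is exactly a recursion of order two, in lowest terms, with $A_{\theta'}(z)=(1-z/2)(1-uz)$. It has $\theta'_1-\beta_1^*=1/4$ and $\theta_1^*-\theta_1'=hu\ge h/8$.

Let $P'$ have parameters $(\beta^*,\theta')$ and the i.i.d.\ innovations $\zeta'$ of Lemma~\ref{contam}; that lemma concerns only $f$. For small $\kappa$, both models have $\Lambda\le1/2$, and so both belong to $\Pc_p(K)$ for large $K$. Under $P'$, we have $Y_t=q_t+s_t\tilde\zeta_t$. Therefore $\mathrm{KL}(P,P')\le2T\eta=2\omega$, and \eqref{lecam} completes the proof.
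\end{proof}

\end{document}
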